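# How Many Comparisons Does It Take to Hear a Decision Problem?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whitmeyer (2024) shows that finitely many suitably chosen comparisons of experiments identify the shape of a decision problem with finitely many undominated actions. We find the exact number required. It is $d+1$, where $d$ counts the degrees of freedom that the shape leaves to the value function, and it never exceeds the number of actions. The same number identifies utility up to scale and an action-independent payoff. If experiments may have countably many signals, finiteness of the action set is necessary with two states but not with more. For a generic quadratic problem with $n$ states and a $k$-dimensional action, two comparisons identify utility in this sense if $2\le k\le n-2$ and $n\ge5$. For every other $(n,k)$, no finite number does.

***Keywords:*** Value of Information, Identification, Revealed Preference

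***JEL Classifications:*** D81; D83

## 1 Motivation

How much must we see of an agent's ranking of experiments before only one decision problem fits it? Whitmeyer (2024) proves that a finite amount is enough when she has finitely many undominated actions. He uses one indifference per action and one strict preference per pair of adjacent actions to recover the beliefs at which each action is optimal. A further list of cardinal observations recovers her utility. We ask how short such a list can be, and whether the action set needs to be finite at all.

There are three main results. The first, Theorem 3.1, bounds from both sides the number of comparisons needed to identify an arbitrary decision problem up to scale. The second, Theorem 3.2, shows that the bounds meet when there are $t$ undominated actions. The exact number is at most $t$ and can be as small as two however large $t$ is. Recovering only the regions of optimality is no cheaper than recovering utility up to scale.

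The third result, Theorem 5.5, takes most of the work. Let the agent choose a vector in $\mathbb R^k$, with a strictly concave quadratic payoff in each of $n$ states. For generic payoffs, the number of comparisons needed is

$$2\quad\text{if } 2\le k\le n-2\text{ and } n\ge5,\qquad\qquad \infty\quad\text{otherwise.}$$

In the first case, one indifference and one strict preference distinguish a problem with a continuum of undominated actions from every other decision problem, smooth or not, up to scale and an action-independent payoff. The indifference involves experiments with countably many signals, which is unavoidable. In the second case, even cardinal data do not help.

As in Whitmeyer (2024), the comparisons may depend on the problem they identify. We measure the size of the smallest conclusive data set. Our lower bounds therefore also bind an observer who must search for one.

## 2 The Question at Hand

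There are $n\ge2$ states, and $\Delta$ is the simplex of beliefs. A decision-maker (DM) has a known full-support prior $\mu$. Each of her actions $a$ yields a payoff vector $u(a)\in\mathbb R^n$, and these vectors form a compact set. Her value function is
$$V(x)=\max_a\, x\cdot u(a).$$
The possible value functions are exactly the Lipschitz convex functions on $\Delta$. We write $K$ for this cone. Adding an action-independent payoff adds an affine function to $V$. We assume that $V$ is not affine, since otherwise a single indifference, between full information and none, settles the matter.

We represent an experiment by its distribution of posteriors, which can be any distribution $F$ on $\Delta$ with mean $\mu$. A *comparison* is a statement $\mathbb E_FV>\mathbb E_GV$ or $\mathbb E_FV=\mathbb E_GV$. A *utility difference* is a statement $\mathbb E_FV=\mathbb E_GV+\zeta$.

**Definition 2.1.** A collection of such statements *identifies $V$ up to scale* if $V$ satisfies it and every $V'\in K$ that satisfies it equals $\psi V+\varphi$, with $\psi>0$ and $\varphi$ affine. We write $m(V)$ for the least number of comparisons that do so, with $m(V)=\infty$ if no finite number does.

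Comparisons cannot reveal $\psi$ (Whitmeyer, 2024, Proposition 3.5), so this is the most they can achieve.

> **Counting the comparisons:** for which decision problems is $m(V)$ finite, and what is its value?

### 2.1 Recasting the Question

A *test* is a functional $L(f)=\int f\,d\nu$, where $\nu$ is a finite signed measure on $\Delta$ that integrates every affine function to zero. A comparison reports the sign of a test.

Conversely, every test is a positive multiple of some $\mathbb E_F-\mathbb E_G$. The measures $\nu^+$ and $\nu^-$ have the same mass and the same first moment. For small $\varepsilon>0$, one common atom near $\mu$ therefore completes both $\varepsilon\nu^+$ and $\varepsilon\nu^-$ to distributions with mean $\mu$.

Call $V'\in K$ *compatible* with $V$ if it is affine on every segment on which $V$ is affine. We use two vector spaces, both taken modulo affine functions:
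$$E=\{P:\ V+\varepsilon P\in K\text{ and }V-\varepsilon P\in K\text{ for some }\varepsilon>0\},$$
$$Z=\operatorname{span}\{V'\in K:\ V'\text{ is compatible with }V\}.$$
Let $d=\dim E$ and $\bar d=\dim Z$. If $V\pm\varepsilon P$ are both convex, then $P$ is affine on every segment on which $V$ is. Hence $V\in E\subseteq Z$, and $1\le d\le\bar d\le\infty$.

## 3 Counting the Comparisons

**Theorem 3.1.** *For every $V$,*
$$d+1\le m(V)\le \bar d+1.$$
*The lower bound also holds for collections that include utility differences.*

*Proof.* We start with the upper bound, and suppose $\bar d<\infty$. Take a sequence $(x_j,y_j)$ that is dense among the pairs $(x,y)$ for which $V$ is affine on $[x,y]$. Define the test
$$L_0(f)=\sum_j2^{-j}\left[\frac{f(x_j)+f(y_j)}2-f\Big(\frac{x_j+y_j}2\Big)\right].$$
For $V'\in K$, each bracket is nonnegative, and it vanishes exactly when $V'$ is affine on $[x_j,y_j]$. By continuity, $L_0(V')=0$ if and only if $V'$ is compatible with $V$. One indifference thus confines $V'$ to $Z$.

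Only affine functions are annihilated by all finitely supported tests, so these tests span the dual of $Z$. Choose $\bar d-1$ of them whose common kernel in $Z$ is the line through $V$. The corresponding indifferences give $V'=\psi V+\varphi$. A strict preference for full information over none then gives $\psi>0$.

For the lower bound, let a collection with tests $L=(L_1,\dots,L_m)$ identify $V$ up to scale. Any $V'\in K$ with $L(V')=L(V)$ satisfies the collection.

Suppose $P\in E$ and $L(P)=0$. Then $V+\varepsilon P$ satisfies the collection, so $P=cV$ modulo affine functions. If $c\neq0$, then $L(V)=0$ and the zero function satisfies the collection, which is impossible. Hence $L$ is injective on $E$, and $m\ge d$.

If $m=d$, then $L(E)=\mathbb R^m$. Convex piecewise-affine functions span an infinite-dimensional space, so one of them, $H$, lies outside $E$. Choose $P\in E$ with $L(P)=L(H)$. For small $\varepsilon>0$,
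$$V'=(V-\varepsilon P)+\varepsilon H \tag{1}$$
belongs to $K$, has $L(V')=L(V)$, and lies outside $E$. This is a contradiction. ∎

Now let there be $t$ undominated actions, with expected payoffs $\ell_1(x),\dots,\ell_t(x)$. The cells $C_i=\{x:\ell_i(x)=V(x)\}$ form the *subdivision* $C$ induced by $V$. Following Whitmeyer (2024), a collection *identifies $C$* if some piecewise-affine value function satisfies it and every one that does induces $C$.

**Theorem 3.2.** *Suppose there are $t<\infty$ undominated actions. Then $d$ is the dimension, modulo affine functions, of the space of continuous functions that are affine on each cell of $C$, and*
$$m(V)=d+1\le t.$$
*This number is attained by experiments with finitely many signals. No collection of fewer than $d+1$ comparisons identifies even the subdivision $C$.*

*Proof.* Every element of $Z$ is continuous and affine on each cell. Conversely, let $P$ be such a function, with affine pieces $P_i$. For small $\varepsilon$,
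$$\ell_i\pm\varepsilon P_i\le V\pm\varepsilon P$$
at every vertex of every cell. Indeed, equality holds at the vertices in $C_i$, and $\ell_i<V$ at the others. The inequality therefore holds on all of $\Delta$, so $V\pm\varepsilon P=\max_i(\ell_i\pm\varepsilon P_i)$ is convex. Thus $E=Z$ is the stated space, and Theorem 3.1 gives $m(V)=d+1$.

To use finitely many signals, replace $L_0(f)$ by a sum over cells. The term for a cell is the average of $f$ over its vertices, minus the value of $f$ at the average of those vertices.

If $C_i$ and $C_j$ share a facet, then $P_i-P_j$ is a multiple of $\ell_i-\ell_j$. The multiples along a spanning tree of the adjacency graph determine $P$ modulo affine functions. Hence $d\le t-1$.

Finally, let a collection with tests $L=(L_1,\dots,L_m)$ identify $C$. Since $E$ depends only on $C$, we may assume that $V$ satisfies the collection. Suppose $L(P)=0$ for a non-affine $P\in E$. The set of $s$ for which $V+sP$ is convex is a closed interval other than $\mathbb R$. At an endpoint, $V+sP$ satisfies the collection. It does not induce $C$, for otherwise the first paragraph would let us pass the endpoint.

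So $L$ is injective on $E$, and $m\ge d$. If $m=d$, the function (1) is piecewise affine and satisfies the collection, but it does not induce $C$. ∎

Both extremes occur. If $V=\sum_{j=1}^{t-1}\max\{x_1-j/t,0\}$, each summand lies in $E$, so $m(V)=t$.

At the other extreme, let the DM guess the state, so that $V=\max_i x_i$. Any two cells share a facet, so $P_i-P_j=c_{ij}(x_i-x_j)$. Summing around triangles shows that all the $c_{ij}$ are equal. Hence $m(V)=2$, whereas the construction in Whitmeyer (2024) uses $n(n+1)/2$ comparisons.

Replacing the strict preference in the proof of Theorem 3.1 by the corresponding utility difference fixes $\psi$. This gives the following.

**Corollary 3.3.** *If $\bar d<\infty$, then $\bar d$ indifferences and a single utility difference identify $V$ up to an affine function.*

Knowledge of the prior plays little role here. An agent with prior $\mu'$ and payoffs $u'_\theta$ values every signal structure as does one with prior $\mu$ and payoffs $(\mu'_\theta/\mu_\theta)u'_\theta$. The same $m(V)$ comparisons therefore determine the DM's entire ranking of experiments when her prior is unknown.

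## 4 The Role of Finiteness

If a collection involves only finitely many posteriors, the maximum of supporting affine functions of $V$ at those posteriors also satisfies it. Experiments with finitely many signals can therefore identify only piecewise-affine value functions. The test $L_0$ uses countably many signals, and it can do more.

**Proposition 4.1.** *If $n=2$, then $m(V)<\infty$ if and only if $V$ is piecewise affine. For every $n\ge3$, some problem with a continuum of undominated actions has $m(V)=2$.*

*Proof.* Let $n=2$, and suppose $V$ is not piecewise affine. Its second derivative is a finite measure with infinite support, so it gives positive mass to infinitely many disjoint sets. Restricting it to each set and integrating twice gives infinitely many independent elements of $E$. Theorems 3.1 and 3.2 yield the first claim.

Let $n\ge3$. Choose $r>0$ so that the closed ball of radius $2r$ about $\mu$, in the affine hull of $\Delta$, lies in the relative interior of $\Delta$. The DM may abstain. She may instead pay $r$ for a bet with expected payoff $e\cdot(x-\mu)$, where $e$ is any unit vector whose coordinates sum to zero. Then
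$$V(x)=\max\{|x-\mu|-r,\,0\}.$$

Let $V'$ be compatible with $V$. After subtracting an affine function, $V'$ vanishes on the ball of radius $r$. For $\rho\ge r$ it has the form $V'(\mu+\rho e)=\sigma(e)(\rho-r)$, with $\sigma$ bounded and nonnegative.

An affine function supporting $V'$ at $\mu+\frac32re$ agrees with $V'$ on the radial segment $r\le\rho\le2r$. It is also nonpositive on the ball of radius $r$. It must therefore be $\sigma(e)(e\cdot(x-\mu)-r)$. Evaluating it at $\mu+2re'$ gives
$$\sigma(e')\ge\sigma(e)\,(1-|e-e'|^2).$$
Exchanging $e$ and $e'$ shows that $\sigma$ has derivative zero. The sphere is connected because $n\ge3$, so $\sigma$ is constant. Thus $\bar d=1$. ∎

This example relies on the kink in $V$. We next show that smooth problems can be identified too.

## 5 Identifying a Quadratic Problem

A *quadratic problem* has actions $a\in\mathbb R^k$ and payoffs
$$u_\theta(a)=b_\theta\cdot a-\tfrac12a^\top Q_\theta a,$$
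with each $Q_\theta$ symmetric and positive definite. Examples include tracking a target with state-dependent weights on the errors, and choosing a portfolio under quadratic utility when the state determines the distribution of returns.

Write $p=(b_\theta,Q_\theta)_\theta$. A property holds *generically* if it holds for all $p$ outside the zero set of some nonzero polynomial.

Let $b(x)=\sum_\theta x_\theta b_\theta$ and $Q(x)=\sum_\theta x_\theta Q_\theta$. The optimal action is $\alpha(x)=Q(x)^{-1}b(x)$. The action set can be any compact set containing $\alpha(\Delta)$. We extend value functions to $\Omega=\mathbb R^n_{++}$ by homogeneity of degree one, so that affine functions become linear.

Let $Du(a)$ be the $n\times k$ Jacobian of $u$, and let $N_a$ be the orthogonal complement of its range. The first-order condition says that $\alpha(x)=a$ if and only if $x\in N_a$. In particular, $V$ is linear on $N_a\cap\Omega$. With $Du$ evaluated at $\alpha(x)$,
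$$D\alpha(x)=Q(x)^{-1}Du^\top,\qquad D^2V(x)=Du\,Q(x)^{-1}Du^\top.$$

Generically, $Du(\alpha(\mu))$ has rank $\min\{k,n-1\}$. To see this, note that its minors are rational in $p$, and take vectors $b_\theta$ of that rank with $b(\mu)=0$. We assume this rank condition from now on. It implies that $V$ is not linear, and that $\alpha(\Omega)$ has an interior point when $k\le n-1$.

### 5.1 When No Finite Collection Will Do

**Proposition 5.1.** *If $k=1$, if $k\ge n-1$, or if $(n,k)=(4,2)$, then a generic quadratic problem has $d=\infty$.*

*Proof.* If $k\ge n-1$, the Hessian of $V$ on $\Delta$ is positive definite near $\mu$. Every smooth function supported near $\mu$ then lies in $E$.

In the other cases, consider polynomial maps $w:\mathbb R^k\to\mathbb R^n$ with $Dw=Du\,T$ for some polynomial $k\times k$ matrix $T$. The function $P(x)=x\cdot w(\alpha(x))$ has gradient $w(\alpha(x))$ and Hessian $Du\,TQ(x)^{-1}Du^\top$. By compactness of $\Delta$, this Hessian lies between $-cD^2V$ and $cD^2V$ for some constant $c$. So $P\in E$. Moreover, $P$ is linear only if $w$ is constant. It is therefore enough to find an infinite-dimensional space of such maps $w$.

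If $k=1$, take any polynomial $T$ and integrate $Du\,T$.

Let $(n,k)=(4,2)$. Quadratics in two variables, modulo constants, form a five-dimensional space. Hence $u_1,\dots,u_4$ are annihilated by a functional
$$f\mapsto\sum_{i,j}S_{ij}\,\partial_i\partial_jf+v\cdot\nabla f(0)$$
whose coefficients are $4\times4$ minors, and so are polynomials in $p$. Put $v^\perp=(v_2,-v_1)$. The polynomial $(v^\perp)^\top Sv^\perp$ is nonzero when the $u_\theta$ span the kernel of
$$f\mapsto\partial_1^2f-\partial_2f(0),$$
so it is generically nonzero.

When it is nonzero, the $u_\theta$ are independent, and an affine change of the action coordinates turns the first functional into a multiple of the second. To do this, first make $v=(0,-1)$, so that $S_{11}\neq0$. Then move the origin to remove $S_{12}$ and $S_{22}$. Finally, rescale $a_2$.

Put $\chi_a(s)=s^2+a_1s+a_2$. The four lower coefficients of $\chi_a^2$ are
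$$2a_1,\qquad a_1^2+2a_2,\qquad 2a_1a_2,\qquad a_2^2,$$
and they form a basis of that kernel. Thus, up to a constant, $u(a)=\Lambda(s^4-\chi_a^2)$, where $\Lambda$ is an isomorphism from the polynomials in $s$ of degree at most three to $\mathbb R^4$. The columns of $Du$ are $-2\Lambda(s\chi_a)$ and $-2\Lambda(\chi_a)$.

For any polynomial $f(s)$, divide to get $f=q_a\chi_a^2+\rho_a$ with $\deg\rho_a\le3$, and set $w(a)=\Lambda\rho_a$. Differentiating the division shows that $\partial\rho_a/\partial a_i$ is a multiple of $\chi_a$. Having degree at most three, it is a combination of $s\chi_a$ and $\chi_a$, with coefficients polynomial in $a$. So $Dw=Du\,T$, as required.

If $w$ is constant, then $f$ minus a fixed cubic is divisible by every $\chi_a^2$, which forces $\deg f\le3$. The choices $f=s^4,s^5,\dots$ therefore give maps that are independent modulo constants. ∎

### 5.2 When Two Comparisons Will Do

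In the remaining cases we show that $\bar d=1$. We first derive a differential equation that every compatible value function satisfies. We then solve it away from an exceptional set, and finally show that different solutions cannot be joined along that set.

A rival value function need not be smooth, so derivatives are taken in the sense of distributions. Let $M$ be the set of $a\in\alpha(\Omega)$ at which $Du(a)$ has rank $k$.

**Lemma 5.2.** *The set $M$ is open. If $V'$ is compatible with $V$, there is a bounded measurable $w:M\to\mathbb R^n$ with $V'(x)=x\cdot w(\alpha(x))$ whenever $x\in\Omega$ and $\alpha(x)\in M$. Moreover, $Dw=Du\,T$ for a $k\times k$ matrix $T$ of distributions.*

*Proof.* Near a point of $M$, the space $N_a$ varies smoothly. It therefore has a smooth basis consisting of vectors $\xi(a)\in\Omega$. In particular, $M$ is open.

The function $V'$ is linear on the relatively open convex cone $N_a\cap\Omega$. A subgradient at one point of that cone is thus a subgradient at all of its points. Let $w(a)$ be the shortest one. Then $w$ is bounded and Borel, and homogeneity gives $V'(x)=x\cdot w(a)$ on the cone.

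For each basis vector $\xi$, the function $h(a)=V'(\xi(a))=\xi(a)\cdot w(a)$ is locally Lipschitz. It satisfies $h(a')\ge\xi(a')\cdot w(a)$, with equality at $a'=a$. Hence $\partial_ih=\partial_i\xi\cdot w$ almost everywhere. The product rule gives $\xi\cdot\partial_iw=0$, so the projection of $\partial_iw$ onto $N_a$ vanishes. We may take $T=(Du^\top Du)^{-1}Du^\top Dw$. ∎

It follows that the $\mathbb R^n$-valued one-form $\eta=Du\,T\,da$ is closed:
$$d\eta=0. \tag{2}$$

**Lemma 5.3.** *Let $2\le k\le n-2$ and $n\ge5$. There is a nonzero polynomial $g(p,a)$ with the following property. On any connected open set of actions where $g(p,\cdot)$ does not vanish, $Du$ has rank $k$ and every distributional solution $T$ of (2) is a constant multiple of the identity.*

*Proof.* Include a nonzero $k\times k$ minor of $Du$ as a factor of $g$. It then suffices to show that $T=\lambda I$ for some distribution $\lambda$. Indeed, (2) then reads $\partial_i\lambda\,\partial_ju=\partial_j\lambda\,\partial_iu$, which forces $d\lambda=0$ because $k\ge2$.

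Additional states only add equations to (2). We therefore need to treat only $(n,k)=(5,2)$, and $n=k+2$ with $k\ge3$.

Let $(n,k)=(5,2)$. Generically the $u_\theta$ span all quadratics modulo constants. Writing $\omega=T\,da$, the form $\sum_i\partial_if\,\omega^i$ is then closed for every quadratic $f$. Taking $f=a_i$ gives $d\omega^i=0$. Taking $f=a_ia_j$ then gives $da_i\wedge\omega^j+da_j\wedge\omega^i=0$. The cases $i=j$ make $T$ diagonal, and the case $i\ne j$ makes it scalar.

From now on, let $n=k+2$ and $k\ge3$.

*Step 1: an open set of examples is enough.* Differentiate (2) up to a large fixed order. The result is a linear system $A(p,a)J=0$, where $J$ lists the entries of $T$ and finitely many of their derivatives at $a$. The matrix $A$ is polynomial in $(p,a)$. Here we allow all symmetric $Q_\theta$, definite or not. Let $\Pi J$ be the traceless part of $T(a)$.

Suppose that $AJ=0$ implies $\Pi J=0$ for all $(p,a)$ in some nonempty open set. Then appending $\Pi$ to $A$ does not raise its rank over the field of rational functions. So $g\Pi=A'A$ for a polynomial $g\neq0$ and a polynomial matrix $A'$. This identity also applies to distributions, and it proves the lemma.

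To find such an open set, we may take $T$ to be smooth and to satisfy (2) to high order at $a$. The computations below use only finitely many derivatives of (2), so their conclusions hold at $a$ for such a $T$.

*Step 2: diagonalizing $T$.* Let $B=D^2u$, a constant $\mathbb R^n$-valued bilinear form with $x\cdot B=-Q(x)$. Our examples will have three properties at $a=0$, with $e_1,\dots,e_k$ the standard basis:

- $Du$ has rank $k$;
- $B(e_i,e_j)$ lies in the range of $Du$ for $i\ne j$;
- the classes $\beta_i$ of $B(e_i,e_i)$ in the plane $\mathbb R^n/\operatorname{range}Du$ are pairwise independent.

For a suitable basis $x,x'$ of $N_0$, the matrix $Q(x)^{-1}Q(x')$ is then diagonal with distinct eigenvalues. Continue $x,x'$ analytically to a basis of $N_a$ for nearby $(p,a)$. The eigenvectors continue to analytic vector fields $e_i$, which retain the three properties. We write $e_if$ for the derivative of $f$ along $e_i$.

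Pairing (2) with $x$ and $x'$ shows that $Q(x)T$ and $Q(x')T$ are symmetric. So $T$ commutes with $Q(x)^{-1}Q(x')$, and
$$Te_i=\lambda_ie_i.$$
We must show that the $\lambda_i$ are equal.

Put $U_i=Du\,e_i$ and $\langle ij\rangle=\det(\beta_i,\beta_j)$, in any analytic basis of the quotient plane. Define coefficients $R$ and $\gamma$ by
$$B(e_i,e_j)=\sum_lR_{ij}^lU_l\quad(i\ne j),\qquad (De_i)\,e_q=\sum_j\gamma_{qi}^je_j.$$
Differentiate the first identity along $e_q$ and pass to the quotient. This gives $\gamma_{qi}^j\beta_j+\gamma_{qj}^i\beta_i=R_{ij}^q\beta_q$, so
$$\gamma_{qi}^j=R_{ij}^q\,\frac{\langle iq\rangle}{\langle ij\rangle}\qquad(i\ne j). \tag{3}$$

For $i\ne j$, set $\Gamma_{ij}^l=R_{ij}^l+\gamma_{ij}^l$. Then $e_iU_j=\sum_l\Gamma_{ij}^lU_l$ and $[e_i,e_j]=\sum_l(\Gamma_{ij}^l-\Gamma_{ji}^l)e_l$. The equation $d\eta(e_i,e_j)=0$ becomes
$$(e_i\lambda_j)U_j-(e_j\lambda_i)U_i+\sum_l\big[\Gamma_{ij}^l(\lambda_j-\lambda_l)-\Gamma_{ji}^l(\lambda_i-\lambda_l)\big]U_l=0.$$
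By (3), $\Gamma_{ji}^j=2R_{ij}^j$. The $U_j$ component is therefore
$$e_i\lambda_j=2R_{ij}^j(\lambda_i-\lambda_j)\qquad(i\neq j). \tag{4}$$

To each triple of distinct indices, attach the three numbers
$$(y_i,y_j,y_l)=\left(\frac{R_{jl}^i}{\langle jl\rangle},\ \frac{R_{li}^j}{\langle li\rangle},\ \frac{R_{ij}^l}{\langle ij\rangle}\right).$$
By (3), $\Gamma_{ij}^l=\langle ij\rangle(y_l-y_i)$ and $\Gamma_{ji}^l=\langle ij\rangle(y_l-y_j)$. The $U_l$ component is therefore
$$(y_l-y_i)(\lambda_j-\lambda_l)=(y_l-y_j)(\lambda_i-\lambda_l). \tag{5}$$

*Step 3: an example for $k\ge4$.* Take
$$u_l=a_l+\sum_{i<j}R_{ij}^la_ia_j\quad(l\le k),\qquad u_{k+1}=\tfrac12\sum_ia_i^2,\qquad u_{k+2}=\tfrac12\sum_i i\,a_i^2.$$
At $a=0$ we have $\beta_i=(1,i)$, and the coefficients $R$ are ours to choose. We can thus prescribe the numbers $y$ separately for each triple.

For each triple $(1,2,l)$ with $l\ge3$, choose $(0,1,0)$. Then (5) gives $\lambda_l=\lambda_1$. For the triple $(2,3,4)$, choose $(0,0,1)$, which gives $\lambda_2=\lambda_3$. The system (5) thus has rank $k-1$. This persists for nearby $(p,a)$, where its only solutions again have all the $\lambda_i$ equal.

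*Step 4: an example for $k=3$.* Here (5) is a single equation, so we also need (4). Take
$$u=\Big(a_1,\ \ a_2+a_2a_3,\ \ a_3+a_1a_2+a_1a_3,\ \ \tfrac12(a_1^2-a_3^2),\ \ \tfrac12(a_2^2-a_3^2)\Big).$$
At $a=0$ we have $\langle12\rangle=\langle23\rangle=\langle31\rangle=1$. Up to symmetry in the lower indices, the only nonzero coefficients $R$ there are $R_{12}^3=R_{23}^2=R_{13}^3=1$.

Scale $e_i$ so that its $i$th coordinate is one. To first order in $a$, (3) gives
$$e_1=(1,-a_3,a_3),\qquad e_2=(-a_3,1,0),\qquad e_3=(0,a_2,1).$$
To the same order, and displaying only the first three coordinates,
$$U_1=(1,\,-a_3,\,a_2+2a_3),\quad U_2=(-a_3,\,1+a_3,\,a_1),\quad U_3=(0,\,2a_2,\,1+a_1),$$
$$B(e_2,e_3)=(0,\,1,\,-a_3),\qquad B(e_1,e_3)=(0,\,-a_3,\,1+a_2).$$
Hence $y_1=a_3$ and $y_2=-2a_2-a_3$ to first order, while $y_3(0)=1$. So
$$r:=\frac{y_2-y_1}{y_3-y_1}=-2a_2-2a_3+O(|a|^2).$$

Now work at any nearby $(p,a)$, and put $\kappa=\lambda_3-\lambda_1$. Equation (5) says that $\lambda_2-\lambda_1=r\kappa$. Apply (4) to $e_1(\lambda_3-\lambda_2)$, to $e_2(\lambda_3-\lambda_1)$, and to $e_3(\lambda_2-\lambda_1)$. We obtain
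$$e_1\kappa=f_1\kappa,\qquad e_2\kappa=f_2\kappa,\qquad r\,e_3\kappa=f_3\kappa,$$
where the $f_i$ are analytic in $(p,a)$ and do not depend on $T$. In particular,
$$f_3=2R_{23}^2(1-r)-2R_{13}^1-e_3r.$$

Differentiate the third equation along $e_2$ and multiply by $r$. Since $e_2e_3\kappa=e_3(f_2\kappa)+[e_2,e_3]\kappa$, the three equations express $r\,e_2e_3\kappa$ as an analytic multiple of $\kappa$. The result is
$$(f_3\,e_2r+r\,h)\,\kappa=0,$$
for an analytic function $h(p,a)$ that does not depend on $T$.

In the example, at $a=0$, we have $r=0$, $f_3=4$ and $e_2r=-2$. The coefficient of $\kappa$ is $-8$. It stays nonzero nearby, so there $\kappa=0$ and $\lambda_1=\lambda_2=\lambda_3$. ∎

A rival might still agree with one multiple of $V$ on one side of a hypersurface and with another multiple on the other side. The next lemma will exclude this.

**Lemma 5.4.** *Let $2\le k\le n-2$. Generically, for every nonzero $(\lambda,c)\in\mathbb R\times\mathbb R^n$, the semialgebraic set*
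$$\{x\in\Omega:\ \lambda u(\alpha(x))+c\in\operatorname{range}Du(\alpha(x))\}$$
*has dimension at most $n-2$.*

*Proof.* On the complex variety $\mathbb P^k\times\mathbb P^k$, with coordinates $(v_0,v)$ and $(a_0,a)$, consider the bilinear forms
$$\Phi_0=v_0a_0,\qquad \Phi_\theta=a_0\,b_\theta\cdot v+v_0\,b_\theta\cdot a-v^\top Q_\theta a\quad(\theta=1,\dots,n).$$
The symmetric product of two nonzero vectors is nonzero. So at each point of the hypersurface $\Phi_0=0$, the equation $\Phi_\theta=0$ is a nontrivial linear condition on $(b_\theta,Q_\theta)$. These are $n$ independent conditions on $p$. By counting dimensions, for generic $p$ the common zero set $X_0$ of $\Phi_0,\dots,\Phi_n$ has dimension at most $2k-1-n\le k-3$. A negative bound means that $X_0$ is empty. Fix such a $p$.

Given $(\lambda,c)\ne0$, let $X$ be the projective variety on which $\Phi=(\Phi_0,\dots,\Phi_n)$ is a multiple, possibly zero, of $(-\lambda/2,c)$. Choose a coordinate $j$ in which this vector is nonzero. Then $X\cap\{\Phi_j=0\}=X_0$, and this is a hyperplane section in the Segre embedding. A hyperplane section of a projective variety of dimension $e\ge1$ is nonempty and has dimension at least $e-1$ (Hartshorne, 1977, Theorem I.7.2). Hence $\dim X\le k-2$.

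Now let
$$Y=\{(a,\tau)\in\mathbb R^{2k}:\ Du(a)\tau=\lambda u(a)+c\}.$$
For $(a,\tau)\in Y$, put $a_0=1$, $v_0=-\lambda/2$ and $v=\tau-\lambda a/2$. Then $\Phi=(-\lambda/2,c)$. This nonzero value fixes the scale of $(v_0,v)$, so $Y$ injects semialgebraically into the real points of $X$. Thus $\dim Y\le k-2$.

Consider the actions at which $Du(a)$ has rank $k-j$ and its range contains $\lambda u(a)+c$. Each has a $j$-dimensional fiber in $Y$, so they form a set of dimension at most $k-2-j$. Each has $\dim N_a=n-k+j$. The corresponding points $x$ therefore form a set of dimension at most $n-2$. ∎

**Theorem 5.5.** *Fix $n\ge2$ and $k\ge1$. For a generic quadratic problem with $n$ states and a $k$-dimensional action,*
$$m(V)=\begin{cases}2,&\text{if }2\le k\le n-2\text{ and }n\ge5,\\ \infty,&\text{otherwise.}\end{cases}$$
*In the second case, no finite collection of comparisons and utility differences identifies $V$ up to scale.*

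*Proof.* The second case follows from Proposition 5.1 and Theorem 3.1.

In the first case, take $p$ generic, so that Lemma 5.4 applies and $g(p,\cdot)$ is not the zero polynomial. Let
$$\Sigma=\{x\in\Omega:\ g(p,\alpha(x))=0\}.$$
Since $\alpha(\Omega)$ has an interior point, $\Sigma$ is the zero set of a nonzero rational function. Outside a relatively closed semialgebraic set $\Sigma_0$ of dimension at most $n-2$, it is a smooth hypersurface or empty.

Let $V'$ be compatible with $V$. By Lemmas 5.2 and 5.3, near $\alpha(x)$ for any $x\notin\Sigma$ we have $w=\lambda u+c$ almost everywhere, for constants $\lambda$ and $c$. The map $\alpha$ is a submersion at $x$ and $V'$ is continuous, so near $x$,
$$V'(x')=\lambda V(x')+c\cdot x'.$$
The pair $(\lambda,c)$ is unique, because $V$ is analytic and not linear. It is therefore locally constant on $\Omega\setminus\Sigma$.

Near a point of $\Sigma\setminus\Sigma_0$, let $(\hat\lambda,\hat c)$ be the difference between the pairs on the two sides. By continuity, $\hat\lambda V(x)+\hat c\cdot x=0$ on that piece of $\Sigma$. For each $x$ in the piece, $\Sigma$ contains $N_{\alpha(x)}\cap\Omega$. So the vector $\hat\lambda u(\alpha(x))+\hat c$ is orthogonal to a nonempty open subset of $N_{\alpha(x)}$, and hence it lies in the range of $Du(\alpha(x))$. The piece has dimension $n-1$, so Lemma 5.4 forces $(\hat\lambda,\hat c)=0$.

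Since $\Omega\setminus\Sigma_0$ is connected, a single pair $(\lambda,c)$ works on a dense set, and by continuity it works everywhere. Thus $\bar d=1$, and Theorem 3.1 gives $m(V)=2$. ∎

With five states and $k=2$, the genericity condition is explicit. If the five payoff functions are linearly independent, then $Du$ has rank two everywhere and the first case of Lemma 5.3 applies at every action. We may then take $\Sigma$ to be empty, so $m(V)=2$.

Some genericity condition is needed for every $(n,k)$. Suppose all the $Q_\theta$ are equal and the $b_\theta$ are not, so that the DM is estimating a mean. Every smooth function of $b(x)$ on $\Delta$ then lies in $E$, and $m(V)=\infty$. Identification of a quadratic problem thus depends on the curvature of payoffs varying with the state.

We have not determined $m(V)$ for an arbitrary decision problem. In that generality we know only the bounds of Theorem 3.1.

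## 6 Related Work

The closest paper is Whitmeyer (2024), which supplies the question and the idea of certifying that $V$ is affine on a region by an indifference. Our test $L_0$ adds such indifferences together. That paper assumes finitely many undominated actions and does not ask how few comparisons suffice. The quantity $m(V)$ is a teaching dimension in the sense of Goldman and Kearns (1995). Green and Osband (1991) and Gilboa and Schmeidler (2003) study how behavior across beliefs reveals utility.

For finite problems, $d$ is a version of the dimension of a cone of Minkowski summands, and its description by piecewise-affine functions is classical (McMullen, 1973; Meyer, 1974). Whitmeyer (2022) and De Lara (2025) relate such summands to comparisons of the value of information. Lahr and Niemeyer (2024) use indecomposability in screening. The condition $d=1$ says that $V$ is an extremal convex function, as studied by Johansen (1974) and Bronshtein (1978). Our two-comparison results establish the stronger condition $\bar d=1$.

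Lemma 5.2 is a nonsmooth form of Osband's principle (Osband, 1985). Fissler and Ziegel (2016) develop that principle and use the symmetry of second derivatives to restrict scoring functions. The abundance of scoring functions for a mean goes back to Savage (1971). The family used for $(n,k)=(4,2)$ is built from Hermite interpolation and Gaussian quadrature (see Karlin and Studden, 1966).

Finally, the equation $Dw=Du\,T$ describes submanifolds with parallel tangent spaces, a classical subject in geometry (see Dajczer and Gromoll, 1985). When $n=k+2$, it is closely related to the search for entropies of conservation laws (Agafonov and Ferapontov, 1996). Systems of the form (4)–(5) are analyzed by Jenssen and Kogan (2009, 2011), and the frame method in Step 2 comes from that literature. Our contribution is to decide the question for generic quadratic payoffs in every dimension, globally and against nonsmooth rivals, and to turn the answer into a count of comparisons.
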